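# Optimality of the Subgradient Method in Low Dimension under a Nearly Euclidean Surrogate

Claude

*Autonomous unpublished manuscript*

## Abstract

Arata recently proved linear convergence of the subgradient method for losses whose subgradients are aligned with the gradient of an unknown smooth surrogate. The iteration count is quadratic in a condition number $\kappa$ that measures this alignment. If the surrogate is the squared distance to the minimizer, cutting planes reduce the dependence to $d\log\kappa$ in dimension $d$. We show that this improvement is lost once the Hessian of the surrogate may differ from the identity by any fixed $\tau>0$.

For fixed $\delta\in(0,1)$, large $\kappa$ and small $\varepsilon$, deterministic first-order algorithms need $\Omega(\kappa^2\log(1/\varepsilon))$ queries to come within $\varepsilon$ of the minimizer already in dimension $\kappa^\delta$. This matches the subgradient method. They need $\Omega(\kappa^{2-\delta}\log(1/\varepsilon))$ queries in dimension $O(\log^2\kappa)$. Both bounds extend to randomized algorithms when $\kappa$ controls only the angle between a subgradient and the surrogate gradient. For $\tau=2^{-d}$ and suitable $\kappa=2^{O(d^2)}$ and $\varepsilon=2^{-O(d)}$, randomized algorithms need $2^{\Omega(d)}$ queries, whereas $O(d^3)$ suffice for $\tau=0$.

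**Keywords:** Non-smooth optimization, Subgradient method, Smooth surrogate, Oracle complexity, Cutting-plane methods

## 1 Introduction

We ask whether any first-order algorithm can improve on the subgradient method for a loss that admits a smooth surrogate. Throughout, $\partial f$ denotes the Clarke subdifferential [2].

**Definition 1** (Smooth Surrogate [1]). *An $L$-smooth function $\phi$ is a $(k,C,L)$-smooth surrogate of a locally Lipschitz $f:\mathbb R^d\to\mathbb R$ if every stationary point of $\phi$ is stationary for $f$, and $\langle g,\nabla\phi(x)\rangle\ge C\|\nabla\phi(x)\|^k$ for all $x$ and all $g\in\partial f(x)$.*

Under coercivity and Polyak–Łojasiewicz (PL) assumptions, Arata [1, Theorems 4 and 6] obtains linear convergence in two settings. Constant steps handle the locally smooth setting ($k=2$), and geometrically decaying steps handle the locally sharp setting ($k=1$). These rates do not depend on $d$. In convex optimization, such rates are beaten by cutting planes unless $d$ is large. We test whether the same happens here, for surrogates that are almost as simple as possible.

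**Definition 2** (Nearly Euclidean). *For $\tau\in[0,1/10]$, a function $\phi$ is $\tau$-Euclidean if $\phi-\frac12\|\cdot\|^2$ is $\tau$-smooth.*

Such a function is $(1+\tau)$-smooth and $(1-\tau)$-strongly convex. Its minimizer $x^*$ satisfies

$$\|\nabla\phi(x)-(x-x^*)\|\le\tau\|x-x^*\|.\tag{1}$$

**Definition 3** (Function Classes). *Let $\kappa\ge2$. Consider a locally Lipschitz $f$ and a $\tau$-Euclidean $\phi$ whose minimizer $x^*$ has norm at most $1$ and is the only stationary point of $f$. We write $f\in\mathcal A(\tau,\kappa)$ if, for some such $\phi$,*

$$\kappa\langle g,\nabla\phi(x)\rangle\ge\|g\|\,\|\nabla\phi(x)\|,\qquad\forall x,\ \forall g\in\partial f(x).\tag{2}$$

*For $k\in\{1,2\}$, we write $f\in\mathcal S_k(\tau,\kappa)$ if, for some such $\phi$ and some $C,G>0$ with $G/C\le\kappa$,*

$$\langle g,\nabla\phi(x)\rangle\ge C\|\nabla\phi(x)\|^k,\qquad\|g\|\le G\|\nabla\phi(x)\|^{k-1},\qquad\forall x,\ \forall g\in\partial f(x).\tag{3}$$

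The classes $\mathcal S_2$ and $\mathcal S_1$ lie in the locally smooth and locally sharp settings of [1], respectively. Both are contained in $\mathcal A$.

**Table 1** Queries needed to reach $\|x-x^*\|<\varepsilon$. In the rows for Corollary 1, $\tau>0$ and $\delta\in(0,1)$ are fixed, $\kappa$ is large, $\varepsilon$ is small, and constants may depend on $\tau$ and $\delta$.

| Result | Class and algorithms | Regime | Queries |
|---|---|---|---|
| Prop. 1 | $\mathcal S_k$, subgradient method; $\mathcal A$, normalized version | any $d$ | $O(\kappa^2\log\frac1\varepsilon)$ |
| Prop. 2 | $\mathcal A$, cutting planes | $\tau\le1/(4\kappa)$ | $O(d\log\frac\kappa\varepsilon)$ |
| Cor. 1(i) | $\mathcal S_k$, deterministic; $\mathcal A$, randomized | $d\ge\kappa^\delta$ | $\Omega(\kappa^2\log\frac1\varepsilon)$ |
| Cor. 1(ii) | $\mathcal S_k$, deterministic; $\mathcal A$, randomized | $d\ge c\log^2\kappa$ | $\Omega(\kappa^{2-\delta}\log\frac1\varepsilon)$ |
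| Cor. 1(iii) | $\mathcal S_k$, randomized | $d\ge c\log^2\kappa$ | $\Omega(\frac{\kappa}{\log\kappa}\log\frac1\varepsilon)$ |
| Cor. 2 | $\mathcal S_k$, randomized | $d\ge6$, $\tau=2^{-d}$, suitable $\kappa,\varepsilon$ | more than $2^{d/4-3}$ |

These results have three consequences.

(i) No deterministic algorithm improves the dependence on $\kappa$ and $\varepsilon$ in [1, Theorems 4 and 6], even in dimension $\kappa^\delta$.

(ii) On $\mathcal A$, the normalized subgradient method is optimal in the same regime even among randomized algorithms.

(iii) Having a smooth surrogate does not permit an analogue of the ellipsoid method. No query bound polynomial in $d$, $\log\kappa$ and $\log(1/\varepsilon)$ holds, even for surrogates exponentially close to the squared distance.

We know of no earlier lower bound that separates nearly Euclidean surrogates from Euclidean ones.

## 2 Related Work

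### 2.1 Lower Bounds in High Dimension

Alignment with the gradient of a smooth function goes back to the pseudogradient methods of Polyak and Tsypkin [3]. For $\tau=0$, condition (2) is the condition measure of Goffin [4], who analyzed geometrically decaying steps.

The classical non-smooth lower bounds [5] use a new direction for each query. Closest to our setting, Guille-Escuret et al. [6] proved that gradient descent is exactly optimal under a restricted secant inequality and an upper error bound, which is essentially $\mathcal S_2(0,\kappa)$. Their result covers the first $d-1$ iterations, so it gives $\kappa^2\log(1/\varepsilon)$ only in a dimension of at least that order. Li and Pan [7] and Kornowski [8] recently settled the dimension-free complexity of stationarity for weakly convex and Lipschitz functions, respectively. Their instances also have at least as many coordinates as queries.

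Our instances reuse coordinates many times, in the spirit of the Klee–Minty cube [9]. The probabilistic argument in Lemma 4 follows Woodworth and Srebro [10] and Carmon et al. [11].

### 2.2 Complexity in Low Dimension

Cutting planes extend beyond convexity when every cut retains a common solution, as under the Minty condition [12]. Our examples show how little this requirement can be relaxed.

For smooth non-convex functions, two recent preprints [13, 14] prove optimality of gradient descent in fixed dimension. In particular, [14] does so up to logarithms for randomized algorithms when $d\ge6$. These results concern stationary points of general smooth functions, with no convex surrogate. In our instances the surrogate is strongly convex and has condition number close to one.

### 2.3 Resisting Oracles for Deterministic Algorithms

Local modifications that prescribe a gradient without changing a function value appear in [6] and in Jordan et al. [15]. Kornowski [16] and Ding and Yuan [17] made such resisting oracles consistent over exponentially many queries, obtaining lower bounds for Goldstein stationarity. Lemma 6 uses these ideas. Here the modifications must also preserve alignment with one strongly convex function on all of $\mathbb R^d$.

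## 3 Notation and Preliminaries

We write $B(x,r)$ for the open Euclidean ball and $t_+=\max\{t,0\}$. A function is $H$-smooth if its gradient is $H$-Lipschitz.

An algorithm chooses each query as a measurable function of the previous answers and, if randomized, of a seed. The answer at $x$ is $(f(x),\partial f(x))$. Let $T_{\rm det}(\mathcal F,\varepsilon)$ be the least $T$ such that some deterministic algorithm queries a point of $B(x^*,\varepsilon)$ within $T$ steps for every $f\in\mathcal F$. Define $T_{\rm rand}$ likewise, with success probability at least $1/2$.

A function in $\mathcal A$ is non-increasing along the gradient flow of $\phi$, so $x^*$ is its global minimizer. By (1) and (3), functions in $\mathcal S_k$ are locally PL in the sense of [1].

Fix a smooth $\beta:\mathbb R\to[0,1]$ that equals $1$ on $(-\infty,1/2]$ and $0$ on $[3/4,\infty)$.

**Lemma 1.** *The following statements hold.*

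*(i) If $v\ge0$ is $H$-smooth, then $\|\nabla v\|^2\le2Hv$.*

*(ii) Two locally Lipschitz functions have equal gradients almost everywhere on the set where they agree. To verify (2) or (3), it suffices to consider $g=\nabla f(x)$ for almost every $x$.*

*(iii) Let $p$ be uniform on the sphere of radius $r$ centered at $0$ in $\mathbb R^M$, $M\ge2$. A fixed ball of radius $s$ contains $p$ with probability at most $(s/r)^{M-1}$. For fixed $v$, $\Pr(|\langle p,v\rangle|>\omega r\|v\|)\le2e^{-M\omega^2/2}$.*

*(iv) There is an absolute constant $K\ge10$ with $|\beta'|\le K$ and the following properties. For a unit vector $e$, the function $\langle e,x\rangle\beta(\|x\|)$ is $K$-smooth. For nonempty closed convex sets $A,A'$ and $s,s'\ge\rho>0$, the function*

$$\beta(\operatorname{dist}(x,A)/s)\,\bigl(1-\beta(\operatorname{dist}(x,A')/s')\bigr)$$

*is $K\rho^{-2}$-smooth.*

*Proof* (i) follows from the descent lemma.

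(ii) The first claim is standard. The second follows from [2, Theorem 2.5.1], because the inequalities are closed in $(x,g)$ and convex in $g$.

(iii) The first bound follows from monotonicity of surface area for nested convex bodies. The second is [18, Lemma 2.2].

(iv) The first two derivatives of $\beta(\|\cdot\|)$ are bounded independently of the dimension. The gradient of $\beta(\operatorname{dist}(\cdot,A))$ at $x$ equals that of $\beta(\|\cdot\|)$ at $x-\operatorname{proj}_A x$, and this point depends 1-Lipschitz continuously on $x$. Scaling and the product rule finish the proof. □

## 4 Relationship between Euclidean and Nearly Euclidean Surrogates

We first make the rates of [1] explicit. They are insensitive to $\tau$.

**Proposition 1.** *Let $\varepsilon\le1/2$. The subgradient method reaches $B(x^*,\varepsilon)$ in $O(\kappa^2\log(1/\varepsilon))$ iterations, using constant steps on $\mathcal S_2$, geometrically decaying steps on $\mathcal S_1$, and normalized geometrically decaying steps on $\mathcal A$.*

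*Proof* Set $\mu=1-\tau$, $L=1+\tau$ and $\gamma^2=1-\mu/(L\kappa^2)$. Start at $x_0=0$, and let $E_t=\phi(x_t)-\phi(x^*)$ and $R_t^2=L\gamma^{2t}/2$. By strong convexity, it suffices to prove $E_t\le R_t^2$, which holds for $t=0$.

On $\mathcal S_2$, the step $C/(LG^2)$ gives $E_{t+1}\le\gamma^2E_t$, as in [1, Theorem 4].

Otherwise, let $x_{t+1}=x_t-\eta_tv_t$ with $\eta_t=\sqrt{2\mu}R_t/(L\kappa)$. Here $v_t=g_t/G$ on $\mathcal S_1$ and $v_t=g_t/\|g_t\|$ on $\mathcal A$, where $g_t\in\partial f(x_t)$. As in [1, Lemma 3],

$$E_{t+1}\le E_t-\eta_t\sqrt{2\mu E_t}/\kappa+L\eta_t^2/2.$$

The right side is convex in $E_t$ and is at most $R_{t+1}^2$ at both ends of $[0,R_t^2]$. □

For very small $\tau$, the classical center-of-gravity method is much faster in low dimension.

**Proposition 2.** *If $\tau\le1/(4\kappa)$ and $\varepsilon\le1/2$, then $T_{\rm det}(\mathcal A(\tau,\kappa),\varepsilon)=O(d\log(\kappa/\varepsilon))$.*

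*Proof* By (1) and (2), $\langle g,x-x^*\rangle\ge\|g\|\|x-x^*\|/(2\kappa)$. Starting from $B(0,2)$, query the centroid $x_t$ and retain the halfspace $\{y:\langle g_t,x_t-y\rangle\ge0\}$. Each cut multiplies the volume by at most $1-1/e$ [19]. Until a query succeeds, the ball $B(x^*,\varepsilon/(2\kappa))$ survives all cuts. □

A sharp weakly convex function with a unique minimizer satisfies (3) with $k=1$ and $\tau=0$ near that minimizer [20]. Locally, such functions therefore fall under Proposition 2.

## 5 Construction of the Hard Instance

The construction behaves like a counter. Each node of a tree hides a point in a block of coordinates, and that point is revealed only after those of its descendants. Different subtrees hide different points in the same blocks. The surrogate switches between subtrees as the coordinates of their ancestors change. Because ancestors live on a larger scale, switching costs little curvature.

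Fix $\tau\in(0,1/10]$, integers $m,M\ge2$ and $D\ge1$, and a real $q\ge10$. Define

$$\sigma=\frac{\tau}{38K},\qquad\lambda=\frac\sigma q,\qquad\rho_j=\lambda\Bigl(\frac\lambda{\sqrt m}\Bigr)^j,\qquad N=\sum_{j=0}^Dm^j.$$

**Assumption 1.** *$d\ge M(mD+1)$ and $N^2(5/q)^{M-1}\le1/10$.*

This assumption is in force from now on. Take the complete ordered $m$-ary tree of depth $D$ with root $o$. Write $|a|$ for the depth of a node $a$ and $\hat a$ for its parent. Siblings that precede $a$ are called *elder*.

Choose mutually orthogonal $M$-dimensional subspaces of $\mathbb R^d$, called *blocks*: one for the root, and one for each pair $(j,i)$ with $1\le j\le D$ and $1\le i\le m$. A node of depth $j$ that is an $i$-th child uses block $(j,i)$. For $a\ne o$, let $\Pi_a$ be the projection onto its block, and let $\Pi_o$ be the identity on $\mathbb R^d$.

Independently for each node $a$, draw $p_a$ uniformly from the sphere of radius $q\rho_{|a|}$ in its block. Write $p=p_o$, so that $\|p\|=\sigma$, and set

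$$s_a(x)=\|\Pi_ax-p_a\|/\rho_{|a|}.$$

### 5.1 The Surrogate

For every node, define

$$w_a(x)=-\langle p_a,x\rangle\,\beta\bigl(\sigma\|\Pi_ax\|/\|p_a\|\bigr).$$

This function depends only on $\Pi_ax$ and is $K\sigma$-smooth. It satisfies $|w_a|\le\|p_a\|^2/\sigma$ and $\nabla w_a(p_a)=-p_a$.

For $a\ne o$, let $A_a$ be the convex set on which $s_b\le2$ for all elder siblings $b$ of $a$. Define the cutoffs

$$\chi_a(x)=\beta\bigl(\operatorname{dist}(x,A_a)/\rho_{|a|}\bigr)\bigl(1-\beta(s_a(x)-3)\bigr),$$

$$\chi_o(x)=\beta(\|x\|)\bigl(1-\beta(s_o(x)-3)\bigr).$$

Each $\chi_a$ is $K\rho_{|a|}^{-2}$-smooth by Lemma 1(iv). For $a\ne o$, it depends only on the blocks of depth $|a|$. On its support, $s_a\ge7/2$ and $s_b\le11/4$ for every elder sibling $b$. Hence the cutoffs of distinct siblings have disjoint closed supports.

Set $u_a=0$ at the leaves, and define

$$u_a=\sum_{b\text{ child of }a}(w_b+\chi_bu_b),\qquad\phi=\tfrac12\|\cdot\|^2+w_o+\chi_ou_o.$$

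Thus $u_a$ depends only on blocks deeper than $a$. Call $a$ *open at $x$* if $\chi_b(x)=1$ for every proper ancestor $b$ of $a$.

**Lemma 2.** *The function $\phi$ is $\tau$-Euclidean with minimizer $p$. If $\|x\|<1/2$, $a$ is open at $x$, and $s_a(x)\ge1$, then*

$$\langle\nabla s_a(x),\nabla\phi(x)\rangle\ge s_a(x)/2.\tag{4}$$

*Proof* We show by induction from the leaves that $|u_a|\le2\sigma\rho_{|a|}^2$ and that $u_a$ is $S$-smooth, where $S=19K\sigma$. For $|a|=j<D$, disjointness of the supports gives

$$|u_a|\le mq^2\rho_{j+1}^2/\sigma+2\sigma\rho_{j+1}^2=\sigma\rho_j^2+2\sigma\rho_{j+1}^2\le2\sigma\rho_j^2.$$

For smoothness, it suffices to bound the Hessian almost everywhere. Let $b$ be a child of $a$, and put $H=K\rho_{|b|}^{-2}$ and $U=2\sigma\rho_{|b|}^2$. Lemma 1(i), applied to $1-\chi_b$ and to $u_b+U$, gives

$$\|\nabla\chi_b\|^2\le2H(1-\chi_b),\qquad\|\nabla u_b\|^2\le4SU.$$

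Let $v'$ and $v''$ be the projections of a vector $v$ onto the blocks of depth $j+1$ and onto the deeper blocks. Then

$$\begin{aligned}|\nabla^2(\chi_bu_b)[v,v]|&\le\chi_bS\|v''\|^2+2\sqrt{(1-\chi_b)S}\,\|v''\|\sqrt{8HU}\,\|v'\|+HU\|v'\|^2\\&\le S\|v''\|^2+9HU\|v'\|^2\\&=S\|v''\|^2+18K\sigma\|v'\|^2.\end{aligned}\tag{5}$$

At each point, at most one child contributes such a term. The functions $w_b$ use orthogonal blocks and together contribute at most $K\sigma\|v'\|^2$. This completes the induction.

Applying (5) at the root with $v'=v''=v$ shows that $w_o+\chi_ou_o$ is $38K\sigma$-smooth, and $38K\sigma=\tau$. Near $p$ we have $\phi=\frac12\|x-p\|^2-\frac12\sigma^2$, so $p$ is the minimizer.

For $a=o$, (4) follows from (1). Now let $|a|=j\ge1$. For each proper ancestor $b$, the cutoff $\chi_b$ attains its maximum at $x$, so $\nabla\chi_b(x)=0$. The cutoffs of the siblings of $b$ vanish near $x$. Moreover, $\nabla w_o(x)=-p$, so every $\nabla w_b(x)$ with $|b|<j$ is orthogonal to the block of $a$. Therefore

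$$\Pi_a\nabla\phi(x)=(\Pi_ax-p_a)+\bigl(\nabla w_a(x)-\nabla w_a(p_a)\bigr)+\Pi_a\sum_{b\text{ child of }\hat a}u_b(x)\nabla\chi_b(x).$$

The second term has norm at most $K\sigma\rho_js_a$. The third has norm at most $2\sigma\sqrt{2K}\rho_j\le\rho_j/4$. The vector $\nabla s_a$ has norm $1/\rho_j$ and points along $\Pi_ax-p_a$. Hence the left side of (4) is at least $s_a-K\sigma s_a-1/4\ge s_a/2$. □

### 5.2 The Loss Function

Number the nodes by $n(a)\in\{1,\dots,N\}$ in post-order: first the subtrees of the children in their given order, then the node itself. Let $N_a$ be the size of the subtree rooted at $a$, and put

$$\xi=\frac1{8N},\qquad V_a=\xi(N-n(a)),\qquad W_a=V_a+\xi N_a,\qquad\Lambda=\log(1/\rho_D).$$

Then $V_o=0$ and $W_o=1/8$. For $a\ne o$ and every elder sibling $b$ of $a$,

$$V_a\ge V_{\hat a}+\xi,\qquad W_a\le W_{\hat a},\qquad W_a\le V_b.\tag{6}$$

Define continuous increasing functions $\alpha_a$ on $[0,\infty)$ as follows.

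- For $s\ge2$, let $\alpha_a(s)=V_a+(\xi/\Lambda)\log(s/2)$.
- For $a\ne o$, let $\alpha_a$ be affine on $[0,2]$ with $\alpha_a(1)=V_{\hat a}$.
- Let $\alpha_o(s)=(\lambda^2s^2-\sigma^2)/2$ on $[0,1]$, and let $\alpha_o$ be affine on $[1,2]$.

Put $\bar\alpha_a(s)=\alpha_a(s)+\xi N_a(s-4)_+$. Set $F_a=\alpha_a(s_a)$ at the leaves, and otherwise

$$F_a=\max\Bigl\{\alpha_a(s_a),\ \min\bigl\{\bar\alpha_a(s_a),\ \max_{b\text{ child of }a}F_b\bigr\}\Bigr\}.$$

In particular, $F_a=\alpha_a(s_a)$ whenever $s_a\le4$. For $\|x\|\le1/2$ we have $s_a\le1/\rho_D$, so induction and (6) give

$$\alpha_a(s_a)<V_a+\xi,\qquad\alpha_a(s_a)\le F_a<W_a.\tag{7}$$

Finally, let $R(x)=\frac12\|x\|^2+4\|x\|-2$ and

$$F(x)=\begin{cases}\max\{F_o(x),R(x)\}&\text{if }\|x\|\le1/2,\\ \frac12\|x\|^2&\text{otherwise.}\end{cases}\tag{8}$$

On the sphere $\|x\|=1/2$ we have $R=1/8>F_o$, so $F$ is locally Lipschitz. Since $F_o\ge-\sigma^2/2$, the piece $R$ is active only where $\|x\|>1/4$.

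**Definition 4** (Stage). *A $(C,G)$-stage consists of a locally Lipschitz $F$, a $\tau$-Euclidean $\phi$, and a point $p$ of norm $\sigma$, such that:*

1. *$F=\phi=\frac12\|x\|^2$ outside a compact subset of $B(0,1)$;*
2. *$F=\phi=\frac12\|x-p\|^2-\frac12\sigma^2$ on $B(p,\lambda)$;*
3. *the pair $(F,\phi)$ satisfies (3) with $k=2$.*

**Lemma 3.** *Every realization of $(F,\phi,p)$ satisfies (2) with $\kappa=2/\rho_D$ and is a $(C_0,G_0)$-stage, where*

$$C_0=\frac{\sigma^2}{16N\Lambda},\qquad G_0=\frac{2m}{\lambda^2}\max\{1,(\lambda\sqrt m)^{-D}\}.$$

*Proof* Properties 1 and 2 follow from the definitions. By Lemma 1(ii), we need only check the inequalities almost everywhere, using the gradient of any piece that equals $F$ at the given point. They are trivial on $B(p,\lambda)$.

**Case 1.** $\|x\|>1/2$, or $R$ is active. Here $\|x\|>1/4$ and $\nabla F=tx$ with $1\le t\le17$. By (1),

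$$\|\nabla\phi-x\|\le\|x\|/5\le\|\nabla\phi\|/4.$$

Hence $\langle x,\nabla\phi\rangle\ge\frac34\|\nabla\phi\|^2$ and $\|x\|\le\frac54\|\nabla\phi\|$. These imply the required inequalities.

**Case 2.** $\|x\|<1/2$, $s_o>1$ and $F=F_o$. We claim that $F_o$ equals $\alpha_a(s_a)$ or $\bar\alpha_a(s_a)$ for some open node $a$ with $s_a>1$.

Descend from the root while maintaining four properties: $a$ is open, $s_a>1$, $F_a=F_o$, and $s_b\le2$ for all elder siblings $b$ of $a$. Suppose that $F_a$ equals neither of the two stated values. Then $a$ is not a leaf, and a maximizing child $b$ satisfies

$$\alpha_a(s_a)<F_b=F_a<\bar\alpha_a(s_a).$$

Thus $s_a>4$, so $\chi_a(x)=1$ and $b$ is open. Also $F_b>V_a=\alpha_b(1)$, which forces $s_b>1$. For an elder sibling $b'$ of $b$, (6) and (7) give

$$\alpha_{b'}(s_{b'})\le F_{b'}\le F_b<W_b\le V_{b'},$$

so $s_{b'}<2$. The four properties therefore pass to $b$, and the claim follows.

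Consequently, almost everywhere in this case, $\nabla F=\pi'(s_a)\nabla s_a$ with $\pi\in\{\alpha_a,\bar\alpha_a\}$. Let $j=|a|$. For almost every $s>1$,

$$s\pi'(s)\ge\sigma^2\xi/\Lambda,\qquad\pi'(s)\le m^{1-j}.$$

For the first bound, the slope on $(1,2)$ is at least $\xi$ if $a\ne o$ and at least $\sigma^2/4$ if $a=o$, while $s\pi'(s)\ge\xi/\Lambda$ for $s>2$. For the second, $\pi'\le1$ at the root, and otherwise $\pi'\le\xi N_{\hat a}\le\xi Nm^{1-j}$.

By (4),

$$\langle\nabla F,\nabla\phi\rangle\ge\max\Bigl\{C_0,\ \frac{\rho_D}2\|\nabla F\|\Bigr\},\qquad\|\nabla F\|\le\frac{m^{1-j}}{\rho_j}\le\frac{\lambda G_0}2.$$

Since $\lambda/2\le\|\nabla\phi\|\le1$ in this case, the proof is complete. □

The next lemma shows that the hidden points are revealed one at a time.

**Lemma 4.** *For every deterministic algorithm, there are random points $x_1,\dots,x_N$, jointly independent of $p$, with the following property. With probability at least $9/10$, they are the first $N$ queries of the algorithm on $F$ and all lie outside $B(p,\lambda)$.*

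*Proof* Fix $t$, and let $a$ be the node with $n(a)=t$. Let $\Phi_t$ be the maximum of $F_a$ and of all $F_b$, where $b$ is an elder sibling of $a$ or of an ancestor of $a$. Define $F^{[t]}$ by (8) with $\Phi_t$ in place of $F_o$. It depends only on the points $p_b$ with $n(b)\le t$.

We claim that $F=F^{[t]}$ near any point $x$ such that

$$s_b(x)>5\quad\text{whenever }n(b)\ge t.\tag{9}$$

Condition (9) is open, so it suffices to prove that it implies $F_o(x)=\Phi_t(x)$ when $\|x\|\le1/2$. Let $b\ne o$ be $a$ or an ancestor of $a$. By (9), $F_b>V_b$. By (6) and (7), $V_b$ exceeds both $\alpha_{\hat b}(s_{\hat b})$ and $F_{b'}$ for every younger sibling $b'$. Moreover, $\bar\alpha_{\hat b}(s_{\hat b})>W_{\hat b}$, which exceeds the value of every child of $\hat b$. Hence $F_{\hat b}$ is the maximum of the values at $b$ and its elder siblings. Iterating up to the root proves the claim.

Now run the algorithm, answering its $t$-th query $x_t$ with the oracle of $F^{[t]}$. Then $x_t$ depends only on the points $p_b$ with $n(b)<t$. Since $n(o)=N$, the whole sequence is independent of $p$.

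By Lemma 1(iii), the probability that (9) fails at $x_t$ for some $t\le N$ is at most $N^2(5/q)^{M-1}\le1/10$. Outside this event, the run coincides with the run on $F$, and $s_o(x_t)>5$ for all $t\le N$. □

### 5.3 Nesting Stages

Given $(C,G)$-stages $(F^j,\phi^j,p^j)$ for $0\le j<J$, set

$$z_0=0,\qquad z_{j+1}=z_j+\lambda^jp^j,\qquad B_j=B(z_j,\lambda^j),\qquad e_j=\frac{\sigma^2}2\sum_{i<j}\lambda^{2i}.$$

The balls are nested because $\sigma+\lambda<1$. Define

$$f_j(x)=\tfrac12\|x\|^2+\sum_{i<j}\lambda^{2i}\bigl(F^i-\tfrac12\|\cdot\|^2\bigr)\Bigl(\frac{x-z_i}{\lambda^i}\Bigr),\qquad f=f_J.$$

Define the surrogate of $f$ by the same formula, with $\phi^i$ in place of $F^i$.

**Lemma 5.** *We have $f=f_j$ near every point outside $B_j$, and*

$$f_{j+1}(x)=\lambda^{2j}F^j\bigl((x-z_j)/\lambda^j\bigr)-e_j\qquad\text{on }B_j.\tag{10}$$

*Moreover, $f\in\mathcal S_2(\tau,G/C)$ with constants $C$ and $G$, minimizer $x^*=z_J$, and minimum $f^*=-e_J$. It inherits (2) if all stages satisfy (2), and*

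$$\frac{\lambda^2}8\|x-x^*\|^2\le f(x)-f^*\le G\|x-x^*\|^2.\tag{11}$$

*Proof* The $i$-th summand has compact support in $B_i$, which proves the first claim. By induction and property 2, $f_j=\frac12\|x-z_j\|^2-e_j$ on $B_j$. This gives (10). The same identities hold for the surrogate.

Near each point, the pair is therefore either a rescaled stage or a pair of equal quadratics with Hessian $I$. The rescaling preserves the Hessian bound, (2), and (3) with $k=2$.

The upper bound in (11) follows from (1) and (3). The lower bound is immediate on $B_J$ and outside $B_0$. For $x\in B_j\setminus B_{j+1}$, the gradient flow of the surrogate from $x$ meets $\partial B_{j+1}$, and $f$ does not increase along it. Hence

$$f(x)\ge\tfrac12\lambda^{2j+2}-e_{j+1}\ge f^*+\tfrac12\lambda^{2j+2}.$$

Since $\|x-x^*\|\le2\lambda^j$, (11) follows. □

## 6 Complexity Analysis

Throughout this section, $J\ge1$ is an integer and $0<\varepsilon\le\lambda^J$. For a nested instance, let $t_j$ be the index of the first query in $B_j$, or $\infty$ if there is none. The algorithm cannot succeed before time $t_J$.

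### 6.1 General Case

**Theorem 1.** *Under Assumption 1,*

$$T_{\rm rand}\bigl(\mathcal A(\tau,2/\rho_D),\varepsilon\bigr)>NJ/2.$$

*Proof* Nest $J$ independent copies of the random stage. By Lemmas 3 and 5, the resulting function belongs to the stated class. Fix the seed of the algorithm. Say that stage $j$ *fails* if $t_j<\infty$ and $t_{j+1}<t_j+N$.

Condition on the stages before $j$. They determine $t_j$ and all queries up to that time. From then until its first query in $B_{j+1}$, the algorithm behaves as it would on $f_{j+1}$. By (10), each answer for $f_{j+1}$ can be computed from one query to $F^j$ and the known function $f_j$. Lemma 4 shows that stage $j$ fails with probability at most $1/10$.

By Markov's inequality, with probability at least $4/5$ at most $J/2$ stages fail. In that event $t_J>NJ/2$. Averaging over the seed gives an instance on which the probability of success within $NJ/2$ queries is at most $1/5$. □

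### 6.2 Locally Smooth Case

The ratio $G_0/C_0$ is much larger than $1/\rho_D$, because the values of $F$ must encode the order of all $N$ nodes. Against a deterministic algorithm, we can keep the directions of the subgradients and make the values uninformative. Put

$$\omega=\frac1{80K},\qquad C_1=\frac{\rho_D}8,\qquad G_1=\frac4\lambda.$$

**Assumption 2.** *$N^2e^{-M\omega^2/2}\le1/10$.*

**Lemma 6.** *Under Assumptions 1 and 2, for every deterministic algorithm there is a $(C_1,G_1)$-stage on which its first $N$ queries avoid $B(p,\lambda)$.*

*Proof* Run the algorithm on the random function $F$, but alter the answers before passing them on.

- If $\|x\|\ge1$, pass $(\frac12\|x\|^2,\{x\})$.
- If $\|x\|<1$, pass $(\frac12\|x\|^2,\{g(x)\})$, where $g(x)$ is the normalized least-norm element of $\partial F(x)$. Use a fixed unit vector if that element is zero.

The combined procedure is itself a deterministic algorithm. Apply Lemma 4 to it, and then apply Lemma 1(iii) to the differences of its queries. With probability at least $7/10$, its first $N$ queries, together with $x_0:=0$, satisfy

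$$|\langle p,x_s-x_t\rangle|\le\omega\sigma\|x_s-x_t\|,\qquad0\le s,t\le N.\tag{12}$$

Fix such a realization. We keep $\phi$ and $p$ and construct a loss that gives the altered answers.

**Step 1: values.** By (12),

$$\|x_t-p\|^2\ge(1-\omega)(\|x_t\|^2+\sigma^2)\ge(\|x_t\|+\sigma)^2/4.$$

Thus $x_t$ lies outside $B(p,\sigma/2)$, at distance at least $\|x_t\|/2$ from it. Prescribe $\ell(x_t)=\langle p,x_t\rangle$ for $0\le t\le N$, and $\ell=0$ on $B(p,\sigma/2)$. These data are $2\omega\sigma$-Lipschitz, so McShane's theorem extends them to $\mathbb R^d$ with the same constant. Define

$$Q(x)=\tfrac12\|x\|^2+w_o(x)+\beta(\|x\|)\ell(x).$$

Then $Q(x_t)=\frac12\|x_t\|^2$, and $Q$ has properties 1 and 2 of a stage.

The gradient of the last term vanishes on $B(p,\sigma/2)$. Elsewhere its norm is at most $2\omega\sigma(1+K)\le\|x-p\|/10$. Also $\|\nabla w_o(x)+p\|\le K\sigma\|x-p\|$. Together with (1), this gives

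$$\|\nabla Q-\nabla\phi\|\le\tfrac3{10}\|x-p\|\le\tfrac13\|\nabla\phi\|\quad\text{almost everywhere.}\tag{13}$$

In particular, $Q$ is 2-Lipschitz on $B(0,1)$.

**Step 2: gradients.** Around the distinct queries $y\in B(0,1)$, take disjoint balls $B(y,r)$ whose closures lie in $B(0,1)\setminus B(p,\lambda)$. On each ball, replace $Q$ by $Q+\zeta(A-Q)$, where $\nu>0$ and

$$A(x)=Q(y)+\langle g(y),x-y\rangle,\qquad\zeta(x)=\min\Bigl\{1,\ \nu\log\frac r{\|x-y\|}\Bigr\}.$$

Call the resulting locally Lipschitz function $\tilde F$. It equals $A$ near $y$, so it gives the altered answers at all $N$ queries.

We have $|A-Q|\le3\|x-y\|$ and $\|\nabla\zeta\|\le\nu/\|x-y\|$. Hence, almost everywhere on the ball, $\nabla\tilde F$ lies within $3\nu$ of the convex combination $(1-\zeta)\nabla Q+\zeta g(y)$.

Since $\lambda/2\le\|\nabla\phi(y)\|\le2$, Lemma 3 gives

$$\langle g(y),\nabla\phi(y)\rangle\ge2C_1\|\nabla\phi(y)\|^2,\qquad\|g(y)\|\le\tfrac12G_1\|\nabla\phi(y)\|.$$

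By (13), $\nabla Q$ satisfies the same two bounds almost everywhere. The gradient $\nabla\phi$ is continuous and nonzero at each $y$. For sufficiently small $r$ and $\nu$, the pair $(\tilde F,\phi)$ therefore satisfies (3) with $k=2$ and constants $C_1,G_1$. □

**Theorem 2.** *Under Assumption 1,*

$$T_{\rm rand}\bigl(\mathcal S_2(\tau,G_0/C_0),\varepsilon\bigr)>NJ/2.$$

*If Assumption 2 also holds, then*

$$T_{\rm det}\bigl(\mathcal S_2(\tau,G_1/C_1),\varepsilon\bigr)>NJ.$$

*Proof* The instances in Theorem 1 belong to $\mathcal S_2(\tau,G_0/C_0)$, which proves the first claim.

For the second, choose the stages successively. Having chosen those before $j$, run the algorithm on $f_j$ until it first queries $B_j$. If it never does, choose the remaining $(C_1,G_1)$-stages arbitrarily. Otherwise, its continuation is, by (10), a deterministic algorithm for stage $j$. Choose that stage by Lemma 6.

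Later stages do not affect answers outside $B_{j+1}$. Thus $t_{j+1}\ge t_j+N$ for every $j$, and $t_J>NJ$. □

### 6.3 Locally Sharp Case

**Theorem 3.** *Under the respective assumptions, both bounds of Theorem 2 hold with $\mathcal S_2(\tau,G_i/C_i)$ replaced by $\mathcal S_1\bigl(\tau,6G_i^{3/2}/(\lambda C_i)\bigr)$.*

*Proof* Given a nested instance $f$ with constants $C$ and $G$, let $h=\sqrt{f+e_J}$. For $x\ne x^*$, we have $\partial h(x)=\partial f(x)/(2h(x))$. By (1), (3) and (11), every $g\in\partial h(x)$ satisfies

$$\|g\|\le\frac{2G}\lambda,\qquad\langle g,\nabla\phi(x)\rangle\ge\frac C{3\sqrt G}\|\nabla\phi(x)\|,$$

where $\phi$ is the surrogate of $f$. Thus $h$ is globally Lipschitz and belongs to the stated class.

The number $e_J$ does not depend on the choice of stages. Away from $x^*$, the oracle of $h$ can therefore be computed from that of $f$. Any algorithm for $h$ gives an algorithm for $f$ with the same queries up to success, and the proof of Theorem 2 applies. □

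**Remark 1.** By (11), the deterministic instances satisfy $h(x)-\min h\ge(\lambda^3/23)\operatorname{Lip}(h)\|x-x^*\|$. They are therefore sharp in the classical sense, with a ratio independent of $m$ and $D$. For fixed $\lambda$, the deterministic bound also applies to the optimality gap divided by $\operatorname{Lip}(h)$, after changing $\varepsilon$ by a constant factor.

### 6.4 Dependence on the Dimension

We now choose the parameters to obtain the bounds in Table 1.

**Corollary 1.** *Fix $\tau\in(0,1/10]$ and $\delta\in(0,1)$. There are constants $c$ and $\kappa_0$ such that the following hold for $\kappa\ge\kappa_0$, $0<\varepsilon\le\tau/(380K)$ and $k\in\{1,2\}$. All constants depend only on $\tau$ and $\delta$.*

*(i) If $d\ge\kappa^\delta$, then $T_{\rm det}(\mathcal S_k(\tau,\kappa),\varepsilon)$ and $T_{\rm rand}(\mathcal A(\tau,\kappa),\varepsilon)$ are both $\Theta(\kappa^2\log(1/\varepsilon))$.*

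*(ii) If $d\ge c\log^2\kappa$, then both are $\Omega(\kappa^{2-\delta}\log(1/\varepsilon))$.*

*(iii) If $d\ge c\log^2\kappa$, then $T_{\rm rand}(\mathcal S_k(\tau,\kappa),\varepsilon)=\Omega\bigl((\kappa/\log\kappa)\log(1/\varepsilon)\bigr)$.*

*Proof* Take $q=10$, so that $\lambda=\tau/(380K)$, and let

$$J=\lfloor\log(1/\varepsilon)/\log(1/\lambda)\rfloor=\Omega(\log(1/\varepsilon)).$$

Assumptions 1 and 2 can be met with $M=O(\log N)$, in every dimension above a threshold of order $mD^2\log m$.

Put $b=384\lambda^{-7/2}$. The condition numbers in Theorem 1 and in the deterministic parts of Theorems 2 and 3 are all at most $\kappa$ provided that

$$b(\sqrt m/\lambda)^D\le\kappa.\tag{14}$$

(i) Fix $D=\lceil3/\delta\rceil$ and take the largest $m$ satisfying (14). Then $N\ge m^D=\Omega(\kappa^2)$. The required dimension is $O(\kappa^{2\delta/3}\log\kappa)$, which is at most $\kappa^\delta$ for large $\kappa$. Proposition 1 gives the matching upper bound.

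(ii) Fix $m=\lceil\lambda^{-4/\delta}\rceil$, so that $(\sqrt m/\lambda)^{2-\delta}\le m$. Take the largest $D$ satisfying (14). Then $N=\Omega(\kappa^{2-\delta})$ and $D=O(\log\kappa)$.

(iii) Fix $m=\lceil\lambda^{-2}\rceil$. Then $G_0=2m/\lambda^2$ is constant and $1/C_0=\Theta(N\log N)$. The condition numbers in the randomized parts of Theorems 2 and 3 are therefore $\Theta(N\log N)$. The largest $D$ for which they are at most $\kappa$ gives $N=\Omega(\kappa/\log\kappa)$ and $D=O(\log\kappa)$. □

**Corollary 2.** *For every $d\ge6$, there are $\kappa=2^{O(d^2)}$ and $\varepsilon=2^{-O(d)}$ such that, for $k\in\{1,2\}$,*

$$T_{\rm rand}\bigl(\mathcal S_k(2^{-d},\kappa),\varepsilon\bigr)>2^{d/4-3},\qquad T_{\rm det}\bigl(\mathcal S_k(0,\kappa),\varepsilon\bigr)=O(d^3).$$

*Proof* Take $\tau=2^{-d}$, $m=M=2$, $D=\lfloor(d-2)/4\rfloor$ and $q=50N^2$. Assumption 1 holds, and $\log(1/\lambda)=O(d)$. The condition numbers in the randomized parts of Theorems 2 and 3 are then $2^{O(d^2)}$.

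With $J=1$ and $\varepsilon=\lambda$, these theorems give more than $N/2\ge2^{D-1}\ge2^{d/4-3}$ queries. The second bound is Proposition 2. □

## 7 Conclusion

We showed that the dependence on $\kappa$ and $\varepsilon$ in the linear rates of [1] is optimal among deterministic algorithms already in dimension $\kappa^\delta$. In dimension $O(\log^2\kappa)$, it is optimal up to a factor $\kappa^\delta$. Both statements hold for a unique minimizer and a surrogate arbitrarily close to the squared distance. A perturbation that barely affects the subgradient method can thus remove the advantage of cutting planes.

Two gaps remain. For randomized algorithms in low dimension, our bounds determine the exponent of $\kappa$ on $\mathcal A$, but on $\mathcal S_k$ they only place it between one and two. We also do not know whether dimension $\log^2\kappa$ is necessary for a nearly quadratic lower bound.

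## References

[1] Arata, S.: Convergence analysis of the subgradient method beyond weak convexity. Research Square preprint (2026). https://doi.org/10.21203/rs.3.rs-11478381/v1

[2] Clarke, F.H.: Optimization and Nonsmooth Analysis. Wiley, New York (1983)

[3] Polyak, B.T., Tsypkin, Ya.Z.: Pseudogradient adaptation and training algorithms. Autom. Remote Control **34** (1973)

[4] Goffin, J.-L.: On convergence rates of subgradient optimization methods. Math. Program. **13**, 329–347 (1977)

[5] Nemirovsky, A.S., Yudin, D.B.: Problem Complexity and Method Efficiency in Optimization. Wiley, New York (1983)

[6] Guille-Escuret, C., Goujaud, B., Ibrahim, A., Mitliagkas, I.: Gradient descent is optimal under lower restricted secant inequality and upper error bound. arXiv:2203.00342 (2022)

[7] Li, J., Pan, S.: Optimal oracle complexity for weakly convex optimization. arXiv:2608.03246 (2026)

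[8] Kornowski, G.: The complexity of finding stationary points in nonsmooth nonconvex optimization. arXiv:2609.17780 (2026)

[9] Klee, V., Minty, G.J.: How good is the simplex algorithm? In: Inequalities III, pp. 159–175. Academic Press, New York (1972)

[10] Woodworth, B., Srebro, N.: Tight complexity bounds for optimizing composite objectives. In: Advances in Neural Information Processing Systems, vol. 29 (2016)

[11] Carmon, Y., Duchi, J.C., Hinder, O., Sidford, A.: Lower bounds for finding stationary points I. Math. Program. **184**, 71–120 (2020)

[12] Anagnostides, I., Farina, G., Sandholm, T., Zhang, B.H.: A polynomial-time algorithm for variational inequalities under the Minty condition. arXiv:2504.03432 (2025)

[13] Gradient descent is optimal for nonconvex optimization when $d\ge7$. arXiv:2612.39689

[14] Finding stationary points in fixed dimension: The optimality of gradient descent and the power of randomization. arXiv:2612.42959

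[15] Jordan, M.I., Kornowski, G., Lin, T., Shamir, O., Zampetakis, M.: Deterministic nonsmooth nonconvex optimization. In: Conference on Learning Theory (2023)

[16] Kornowski, G.: The exponential price of determinism in nonsmooth nonconvex optimization. arXiv:2609.23837 (2026)

[17] Ding, Y., Yuan, Y.: Exponential deterministic query complexity of Goldstein stationarity. arXiv:2609.38082 (2026)

[18] Ball, K.: An elementary introduction to modern convex geometry. In: Flavors of Geometry, pp. 1–58. Cambridge University Press, Cambridge (1997)

[19] Grünbaum, B.: Partitions of mass-distributions and of convex bodies by hyperplanes. Pacific J. Math. **10**, 1257–1261 (1960)

[20] Davis, D., Drusvyatskiy, D., MacPhee, K.J., Paquette, C.: Subgradient methods for sharp weakly convex functions. J. Optim. Theory Appl. **179**(3), 962–982 (2018)
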